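# Random Questions Suffice: A Tight Analysis of UH-Random

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive database system looks for a user's favorite tuple by repeatedly showing a few tuples and asking which one is best. Xie, Wong and Lall (SIGMOD 2019) proposed a framework that shows only true tuples that have not yet been pruned. Its simplest algorithm, UH-Random, picks them uniformly at random. It works well in experiments, but the only known bound on its number of questions is linear in the database size $n$.

We determine its worst-case behavior on databases with $b$-bit attribute values. For every fixed dimensionality $d\ge5$ and fixed question size $s$, UH-Random asks $\Theta(b^2\log n)$ questions in expectation, provided that $n\ge b^4$. The upper bound holds for every fixed $d$, and a second upper bound is polynomial in $d$ and polylogarithmic in $s$. Even exponentially large questions leave a nearly quadratic dependence on $b$. This cost is due to uniform sampling: a deterministic rule in the same framework asks $O(b)$ questions, which is optimal among all algorithms that show true tuples.

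**Keywords:** regret minimization; user interaction; query complexity

## 1 INTRODUCTION

Suppose that Bob wants a used car, and that his taste is a linear function of price, age and mileage which he cannot write down. A dealer shows him two cars and notes which one he prefers. The dealer then crosses out every car that, given the answers so far, is certainly no better than some other car. Two of the remaining cars are drawn at random, and the process repeats until one car is left. How many questions does Bob answer?

This procedure is the algorithm UH-Random of Xie, Wong and Lall [11]. They present it as a heuristic, next to an algorithm with guarantees called UH-Simplex, and they report that it performs well. To our knowledge it has not been analyzed.

With arbitrary real attributes, a construction of Kane et al. [6] shows that every algorithm showing true tuples can be forced to ask linearly many questions. That construction needs $\Omega(n)$ bits per value, whereas a database stores a price or a year in a few bits. We therefore measure the cost in terms of both $n$ and the precision $b$.

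Even with few bits, it is not clear that UH-Random is fast. The known fast methods sort a sample and draw inferences from the resulting chain. UH-Random never shows a tuple again once it has lost, and on a large database it mostly compares disjoint pairs. Pruning also removes, adaptively, the tuples whose comparison an analysis would like to wait for.

**Contributions.** Table 1 compares the main bounds with earlier ones.

- We prove that UH-Random asks $O(b^2\log n)$ questions in expectation for fixed $d$ and $s$, on every database and for every user without ties (Theorem 4.6).
- We prove a matching lower bound for $d\ge5$ (Theorem 4.8). Hence its worst case over all $b$-bit databases is $\Theta(b^3)$.
- We prove an upper bound of $\tilde O(d^3b^2\log n)$ for all $d$ and $s$, where $\tilde O$ hides factors polylogarithmic in $dbs$ (Theorem 5.4). We also show that $\Omega(b^2/\log^2b)$ questions can be needed for every $s\le2^{b/20}$ (Theorem 5.5).
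- We give a deterministic rule, UH-Cell, that shows only unpruned tuples and asks an optimal $O(\min\{n,b\})$ questions for fixed $d\ge3$ and $s$ (Theorem 4.3).

| Algorithm | Shows only unpruned tuples | Worst-case questions |
|---|---|---|
| UH-Simplex [11] | yes | $\Theta(n)$ if $b\ge2\log_2n$ |
| Sorting and sieving [4] | no | $O(b\log b\log n)$ |
| UH-Random, previously [11] | yes | $O(n)$ |
| UH-Random, this paper | yes | $\Theta(b^2\log n)$ |
| UH-Cell, this paper | yes | $\Theta(b)$, optimal |

Table 1: Fixed $d\ge5$ and $s$, with $b^4\le n\le2^{db}$.

So when $b=\Theta(\log n)$, the heuristic of [11] is polylogarithmic in $n$, while the algorithm with guarantees can be linear.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats fixed $d$ and $s$, and Section 5 treats general $d$ and $s$. Section 6 concludes. The proofs are in Appendix A.

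## 2 RELATED WORK

Nanongkai et al. [9] introduced interactive regret minimization, using artificial tuples. Xie et al. [11] required *strong truthfulness*, meaning that every displayed tuple belongs to the database. They solved the case $d=2$ with $O(\log_sn)$ questions. For larger $d$, their worst-case bound is $O(n/s)$. Jamieson and Nowak [5] studied ranking by comparisons when the ranking is uniformly random. We make no distributional assumption on the user or the data.

Kane, Lovett, Moran and Zhang [6] showed that bounded precision makes comparisons powerful for classification. Zhang, Tatti and Gionis [12] adapted their technique to find a tuple of regret $\epsilon$ with $O(d\log^2(d/\epsilon)\log n)$ comparisons. Cohen-Addad et al. [4] adapted it to exact optimization. They use $O(k\log k\log n)$ comparisons, where the *conic dimension* $k$ is $O(d(b+\log d))$ for $b$-bit data. They also give a deterministic method based on the ellipsoid algorithm, whose bound is quadratic in $b$ for fixed $d$. These are the closest results to ours. They rely on sorted chains and may display tuples that have already lost, so they do not cover UH-Random.

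We borrow two ideas from [6]: the pigeonhole argument of Lemma 5.1, with the symmetrization that follows it, and hard instances of the form "exponential weight times squared distance." We also use the halfspace containers of Braverman et al. [3]. Our coordinates in Section 4.1 are those of a barycentric spanner [1]. The counting in Lemma 4.5 is in the spirit of the graph container method [2, 7].

Our results differ from this work in two ways. First, we give matching bounds for an existing algorithm, without modifying it. Second, in fixed dimension, UH-Cell removes the factor $\log b\log n$ from the sieving bound while obeying a stricter display rule. Its dependence on $d$ is exponential, whereas that of [4, 12] is polynomial.

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A *$b$-bit database* is a set $D\subseteq\{1,\dots,2^b\}^d$ of $n\ge2$ points. Translation and positive scaling do not affect comparisons. Thus any set of integer points whose range in each coordinate is less than $2^b$ also counts as a $b$-bit database.

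The user has an unknown nonzero *utility vector* $u\in\mathbb R^d_{\ge0}$, whose scale is irrelevant. As in the basic model of [12], distinct points have distinct utilities. We write $p\succ q$ if $u\cdot p>u\cdot q$. The task, called MUD in [11], is to return the user's *favorite* point, the best point of $D$, without error.

A vector $v$ *inverts* a pair $p\succ q$ if $v\cdot p<v\cdot q$.

### 3.2 Interactive Framework

In each round the system displays at most $s$ points, where $s\ge2$, and the user picks the best one, $p$. The pair $\{p,q\}$ is then *recorded* for every other displayed point $q$. Let $\mathcal R$ be the set of utility vectors that invert no recorded pair.

*Hyperplane pruning* [11] removes a point when some other point is at least as good for all $v\in\mathcal R$. The remaining points are the *candidates*, and they form the set $C$. We use only three properties.

- **(C1)** $C$ never grows. It contains the favorite and no point that has lost a round.
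- **(C2)** If $x\in C$ and $p\in D\setminus\{x\}$, then $v\cdot x>v\cdot p$ for some $v\in\mathcal R$.
- **(C3)** If $x$ is the unique best point of $D$ for some $v\in\mathcal R$, then $x\in C$.

Our bounds for UH-Random and UH-Cell therefore also hold for the strongest pruning rule, which keeps only the points in (C3).

**UH-Random** displays a uniformly random subset of $C$ of size $\min\{s,|C|\}$ until $|C|=1$. Expectations are over these choices only. With a positive target regret ratio, the algorithm of [11] can only stop earlier, so our upper bounds still apply.

### 3.3 Lower Bounds

We start with two baselines. The first is the construction of [6], restated for MUD.

**Theorem 3.1.** *For $d\ge3$ and $b\ge10$, there is a $b$-bit database with at most $n$ points on which every strongly truthful algorithm asks some user $\Omega(\min\{n,b\}/s)$ questions.*

UH-Simplex keeps a current vertex of the convex hull of $D$, displays it with some of its neighbors, and moves to the winner. Bounded precision does not make it fast.

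**Proposition 3.2.** *For $d=2$ and $b\ge2\log_2n$, UH-Simplex asks $\Omega(n)$ questions in the worst case, whichever vertex it starts from.*

## 4 FIXED DIMENSIONALITY

In this section $d$ and $s$ are constants.

### 4.1 Cells

Let $S\subseteq D$ have affine dimension $e\ge1$. Choose $p_0,\dots,p_e\in S$ spanning a simplex of maximum volume, and write each $x\in S$ as
$$x=p_0+\sum_{i=1}^e\xi_i(x)(p_i-p_0).$$
Replacing $p_i$ by $x$ multiplies the volume by $|\xi_i(x)|$, so $\xi(x)\in[-1,1]^e$. Partition this cube into subcubes of side $1/(12d^2)$. The resulting nonempty parts of $S$ are its *cells*. We fix one such partition for each $S$. There are at most $g=(24d^2)^d$ cells.

A nonempty set $S'\subseteq S$ is a *reduction* of $S$ if the $e$-dimensional volume of its convex hull is at most half that of $S$. In particular, every nonempty subset of lower dimension is a reduction.

**Lemma 4.1.** *A sequence of successive reductions has at most $h=O(d^2(b+\log d))$ steps.*

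Two cells are *linked* if some recorded pair has one point in each. The next lemma does not depend on which points were compared, or on whether they have since been pruned.

**Lemma 4.2.** *Let $\mathcal A$ be a nonempty family of cells of $S$. If the cells of $\mathcal A$ are pairwise linked and each contains a candidate, then their union is a reduction of $S$.*

Informally, a cell near the bottom of the comparisons still holds a candidate. So some $v\in\mathcal R$ ranks that candidate above one in a cell near the top. This $v$ must be nearly constant on all of $\mathcal A$, which therefore lies in a thin slab.

### 4.2 The UH-Cell Algorithm

Lemma 4.2 suggests linking the cells directly.

**Algorithm 1** UH-Cell
```
1: while |C| > 1 do
2:    S ← C; compute the cells of S
3:    for each pair of distinct cells A, A' of S do
4:       if both A and A' still contain a candidate then
5:          display one candidate from each; update R and C
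6: return the only point in C
```

**Theorem 4.3.** *UH-Cell displays only candidates and finds the favorite within $\min\{n-1,hg^2\}=O(\min\{n,b\})$ questions.*

By Theorem 3.1, this is asymptotically optimal for $d\ge3$.

### 4.3 Upper Bound for UH-Random

We divide a run into *phases*, number the rounds of a phase from 1, and write $C_0$ for the candidate set at its start. For a set $E$ of pairs, let $\rho_t(E)$ be the probability, given the past, that round $t$ records a pair of $E$. The following standard bound allows the candidate set to change adaptively.

**Lemma 4.4.** *Let $\mathcal E$ be a family of sets of pairs, fixed at the start of a phase. With probability at least $1/2$, the following holds for all $E\in\mathcal E$ and all $T$: if rounds $1,\dots,T$ record no pair of $E$, then $\sum_{t\le T}\rho_t(E)<\ln(2|\mathcal E|)$.*

UH-Random may fail to link small cells, so we cannot follow it one reduction at a time. Instead, we collect the missing links along an entire sequence of reductions.

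**Lemma 4.5.** *Let $M=gh$ and $|C_0|\ge2$. There is a family $\mathcal E$ of at most $(g^2+1)^M$ sets of pairs, depending only on $C_0$, with the following property. At any later time and for any nonempty $W\subseteq C$, some $E\in\mathcal E$ contains no recorded pair and at least $(|W|-1)^2/M$ pairs of points of $W$.*

So while half of $C_0$ survives, the algorithm has missed one of $2^{O(b)}$ fixed sets, although it hits that set with probability $\Omega(1/b)$ per round. This is unlikely to last for more than $O(b^2)$ rounds.

**Theorem 4.6.** *For fixed $d$ and $s$, UH-Random asks $O(b^2\log n)$ questions in expectation, for every $b$-bit database and every user.*

### 4.4 A Matching Lower Bound

We build a database with $\kappa$ scales and $\ell$ layers. Put
$$n_i=8^i\kappa\ell,\qquad w(t)=2^{\lfloor t\rfloor}(1+t-\lfloor t\rfloor).$$
The function $\ln w$ is continuous and has slope at least $1/2$. For $1\le i\le\ell$, *layer* $i$ consists of the $\kappa n_i$ points
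$$w(t)\,\bigl(-1,\ t,\ -t^2,\ 9^{-i},\ -27^{-i}\bigr),$$
where the *position* $t$ ranges over the odd multiples of $1/(2n_i)$ in $(0,\kappa)$. All positions are distinct. The user is $u=(1,0,0,0,0)$, who prefers smaller positions.

A point $x$ of layer $i$ at position $\theta$ has the *witness*
$$v_x=(\theta^2+27,\ 2\theta,\ 1,\ 81\cdot9^i,\ 54\cdot27^i).$$
For a point $y$ of layer $j$ at position $t$, we have
$$-v_x\cdot y=w(t)\bigl((t-\theta)^2+\psi_{i-j}\bigr),\tag{1}$$
where
$$\psi_c=27(1-3\cdot9^c+2\cdot27^c)=27(1-3^c)^2(1+2\cdot3^c).$$
The right side of (1) is zero for $y=x$ and positive otherwise. Say that a pair *refutes* $x$ if $v_x$ inverts it. By (C3), $x$ remains a candidate until some recorded pair refutes it.

Let $N_i(y,z)$ be the number of points of layer $i$ refuted by $\{y,z\}$.

**Lemma 4.7.** *There is an absolute constant $c_0$ such that, for every $X\subseteq D$ and every layer $i$,*
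$$\sum_{\{y,z\}\subseteq X}N_i(y,z)\le c_0\,n_i^2\,|X|.$$

Informally, a random pair matters only if its positions are close, which has probability about $1/\kappa$. It then refutes about a $1/\kappa$ fraction of a layer, so each layer costs about $\kappa^2$ rounds. The term $\psi$ keeps the work done on one layer from carrying over to the others. For this, the growth ratio 8 must lie strictly between $\sqrt{27}$ and 9. Since the lemma holds for every $X$, we never need to know which refuted points have actually been pruned.

**Theorem 4.8.** *Fix $d\ge5$ and $s$. For all large $b$ and all $n$ with $b^4\le n\le2^{db}$, there are a $b$-bit database with at most $n$ points and a user for which UH-Random asks $\Omega(b^2\log n)$ questions in expectation.*

## 5 GENERAL DIMENSIONALITY AND QUESTION SIZE

The constant in Theorem 4.6 is exponential in $d$ and $s$. A different argument removes this dependence at the cost of logarithmic factors. All implicit constants in this section are absolute.

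### 5.1 Surviving Points Force Many Inversions

Let $k$ be the least positive integer with $2^k>(k2^{b+1}+1)^d$. Then $d\le k=O(d(b+\log d))$. Put $\alpha=1/(250k^2)$.

In a sequence $y_0,y_1,\dots$ of points of $D$, call an index $j\ge1$ *free* if some $v\in\mathbb R^d$ satisfies $v\cdot y_0\ge\dots\ge v\cdot y_{j-1}$ and $v\cdot y_j>v\cdot y_0$.

**Lemma 5.1** (after [4, 6])**.** *Every sequence has fewer than $k$ free indices.*

We turn this statement about chains into one about single pairs.

**Lemma 5.2.** *Every $L\subseteq D$ with $|L|\ge2$ contains points $p\succ x$ such that each $v$ with $v\cdot x>v\cdot p$ inverts at least $\alpha|L|^2$ pairs within $\{y\in L:y\succeq x\}$.*

For a union bound over $v$, we use the container lemma for halfspaces, in its complemented form.

**Lemma 5.3** ([3, Theorem 2.6])**.** *For every finite $U\subset\mathbb R^d$ and $0<\eta\le1/2$, there is a family of $(d/\eta)^{O(d)}$ subsets of $U$ such that every halfspace $Z$ contains a member $G$ with $|(Z\cap U)\setminus G|\le\eta|U|$.*

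### 5.2 Analysis

When $s$ is large, the winner usually comes from the best $O(1/s)$ fraction of $C$, and lower candidates are rarely compared with each other. We therefore bound how long points can remain in this top group.

**Theorem 5.4.** *For all $d$, $s$ and $b$, the expected number of questions of UH-Random is*
$$O\bigl(dk^2\log(ks)\log s\,\log n\bigr)=\tilde O(d^3b^2\log n).$$

This bound does not decrease with $s$. Up to logarithmic factors, that is unavoidable.

**Theorem 5.5.** *For all large $b$ and $2\le s\le2^{b/20}$, there are a 3-dimensional $b$-bit database with at most $sb^2$ points and a user for which UH-Random asks $\Omega(b^2/\min\{s,\log b\}^2)$ questions in expectation.*

## 6 CONCLUSION

Showing random candidates finds the favorite tuple in a number of questions that is logarithmic in the database size and quadratic in the precision, and both factors are necessary. The same framework admits a rule whose cost is linear in the precision, which no strongly truthful algorithm can improve for fixed $d\ge3$ and $s$.

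Two gaps remain. For $d\in\{3,4\}$ and fixed $s$, our bounds for UH-Random are $\Omega(b^2)$ and $O(b^2\log n)$. Also, the constant of UH-Cell is $d^{O(d)}$, so we do not claim that it is practical.

## A REMAINING PROOFS

All lower bounds extend to larger $d$ by adding constant coordinates.

**Proof of Theorem 3.1.** Let $\kappa=\min\{n,\lfloor b/5\rfloor\}$ and $q_j=8^j(-1,j,-j^2)$ for $1\le j\le\kappa$. Each coordinate has constant sign and absolute value less than $32^\kappa\le2^b$. The user $u=(1,0,0)$ prefers smaller indices.

The user $v_i=(i^2,2i,1)$ gives $q_j$ the utility $-8^j(j-i)^2$, so the favorite of $v_i$ is $q_i$. If $j<j'$ both differ from $i$, then
$$(j-i)^2\le(1+j'-j)^2(j'-i)^2<8^{j'-j}(j'-i)^2.$$
Hence $v_i$ orders all other points as $u$ does. Until $q_i$ loses a round under $u$, the two users give identical answers. So each of $q_2,\dots,q_\kappa$ must lose, which takes at least $(\kappa-1)/(s-1)$ rounds. □

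**Proof of Proposition 3.2.** We may assume that $n\ge8$ is a multiple of 4. The points $(i,-i^2)$ for $1\le i\le n$ form a convex $n$-gon. One of the vertices $j\in\{n/4,3n/4\}$ is at least $n/4$ edges from the start.

The users $(2j+\frac12,1)$ and $(2j+\frac32,1)$ have different favorites, and they disagree only on pairs with index sum $2j+1$. The only such pair at distance at most two on the polygon is $\{j,j+1\}$. The algorithm must display it, but it moves by at most one edge per round. □

**Proof of Lemma 4.1.** The convex hull of an $e$-dimensional set of integer points has $e$-volume at least $1/e!$, because a nonsingular integer Gram matrix has determinant at least 1. For a subset of $D$, this volume is at most $(2\sqrt d\,2^b)^e$. So there are $O(d(b+\log d))$ steps in each of at most $d$ dimensions. □

**Proof of Lemma 4.2.** Let $S'$ be the union and let $\delta=1/(12d^2)$. We first find a nonzero $\gamma\in\mathbb R^e$ such that $\gamma\cdot\xi$ varies by at most $6\delta\|\gamma\|_1$ on $S'$. If $|\mathcal A|=1$, any nonzero $\gamma$ works.

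Otherwise, choose one recorded pair for every two cells of $\mathcal A$, and draw an arc from the winner's cell to the loser's cell. This gives a tournament. Choose distinct cells $P$ and $Q$ of maximum and minimum out-degree, respectively. Then $P$ reaches every cell in at most two steps, and every cell reaches $Q$ in at most two steps [8].

Take candidates $p\in P$ and $x\in Q$. By (C2), some $v\in\mathcal R$ has $v\cdot x>v\cdot p$. Put $\gamma_i=v\cdot(p_i-p_0)$. Then $v\cdot y=v\cdot p_0+\gamma\cdot\xi(y)$ on $S$, and $\gamma\ne0$. Within a cell, $v\cdot y$ varies by at most $\omega=\delta\|\gamma\|_1$. A path of at most two arcs visits at most three cells, and $v$ inverts no recorded pair. Hence every $y\in S'$ satisfies
$$v\cdot p-3\omega<v\cdot x-3\omega\le v\cdot y\le v\cdot p+3\omega,$$
as required.

Now $6\delta\|\gamma\|_1\le\|\gamma\|_\infty/(2d)$, while $\gamma\cdot\xi$ varies by at least $\|\gamma\|_\infty$ on $\{p_0,\dots,p_e\}$. Work in the coordinates $\xi$. Let $\mu$ be the width of the hull of $S$ in direction $\gamma$, and let $\sigma$ be the largest $(e-1)$-volume of its sections orthogonal to $\gamma$.

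The hull of $S$ contains two cones over that section with total height $\mu$, so its volume is at least $\sigma\mu/e$. The hull of $S'$ lies in a slab of width at most $\mu/(2d)$, so its volume is at most $\sigma\mu/(2d)$. □

**Proof of Theorem 4.3.** Consider the cells that still contain a candidate at the end of an iteration of the while loop. By (C1), they contained one throughout the iteration, so they are pairwise linked. By Lemma 4.2, the new $C$ is a reduction of $S$. There are therefore at most $h$ iterations, each with at most $g^2$ questions. Also, every question removes a candidate. □

**Proof of Lemma 4.4.** Fix $E$. Let $Z_T=\exp(\sum_{t\le T}\rho_t(E))$ if rounds $1,\dots,T$ record no pair of $E$, and let $Z_T=0$ otherwise. Since $(1-\rho)\exp(\rho)\le1$, this is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality [10], it ever reaches $2|\mathcal E|$ with probability at most $1/(2|\mathcal E|)$. Take a union bound over $E$. □

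**Proof of Lemma 4.5.** A *state* is a set $S$ together with a nonempty family $\mathcal A$ of its cells. The initial state is $C_0$ with all its cells. There are two kinds of move.

- *Discard.* If $|\mathcal A|\ge2$, remove a cell $A$ from $\mathcal A$ and name a *partner* $A'$, which is another cell of $\mathcal A$ or the empty set.
- *Zoom.* If the union of $\mathcal A$ is a reduction of $S$, replace $S$ by this union. Stop if it is a single point. Otherwise let $\mathcal A$ consist of all its cells.

A *script* is a sequence of moves that ends by stopping. It has at most $h$ zooms, each preceded by fewer than $g$ discards, so it has at most $M$ moves. Each move has at most $g^2+1$ options. Hence there are at most $(g^2+1)^M$ scripts.

To a script with discards $(A_i,A_i')$, associate the set $E$ of pairs that have one point in $A_i$ and the other in $A_i'$ for some $i$. These sets form $\mathcal E$.

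Given the current time and $W$, build a script by repeatedly applying the first rule that fits.

1. If a cell of $\mathcal A$ has no candidate, discard it with the empty partner.
2. If two cells of $\mathcal A$ are not linked, discard one that has no more points of $W$ than the other, with the other as its partner.
3. Otherwise zoom, which Lemma 4.2 permits.

The union of $\mathcal A$ always contains a candidate, so rule 1 is a legal move. The resulting $E$ contains no recorded pair, and $|A_i'\cap W|\ge|A_i\cap W|$ for every $i$.

The sets $A_i$ partition $C_0$ minus one point. Different discards contribute different pairs, because all later cells avoid $A_i$. By the Cauchy–Schwarz inequality, the number of pairs of $E$ within $W$ is at least
$$\sum_i|A_i\cap W|^2\ge(|W|-1)^2/M.\qquad\square$$

**Proof of Theorem 4.6.** Start a phase with $m=|C_0|\ge8s$. Assume the event of Lemma 4.4 for the family of Lemma 4.5. Suppose that $|C|>m/2$ after $T$ rounds, and let $W$ consist of the best $\lceil m/4\rceil$ points of this $C$. Lemma 4.5 gives a set $E$ with no recorded pair and at least $m^2/(64M)$ pairs within $W$.

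All points of this $C$ were candidates in each of the $T$ rounds, and more than $m/4-1$ of them lie below $W$. A pair within $W$ is recorded whenever it is displayed with $s-2$ of these lower points. In any one round, this has probability at least
$$\frac{(m/8)^{s-2}/(s-2)!}{m^s/s!}\ge\frac{8^{2-s}}{m^2}.$$
These events are disjoint for different pairs. Thus $\rho_t(E)\ge8^{-s}/M$ for all $t\le T$, and Lemma 4.4 gives
$$T<8^sM\ln\bigl(2(g^2+1)^M\bigr)=O(b^2).$$
So a phase of $O(b^2)$ rounds halves $|C|$ with probability at least $1/2$, whatever the past. After an expected $O(\log n)$ phases we have $|C|<8s$, and then fewer than $8s$ rounds remain. □

**Proof of Lemma 4.7.** Assign each pair to an endpoint whose layer index is at least that of the other endpoint. It suffices to show, for each fixed $y\in D$, that $\sum_zN_i(y,z)=O(n_i^2)$, where $z\ne y$ ranges over the layers with index at most that of $y$.

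Fix such a layer $j$ and put $c=i-j$. For a witness of layer $i$, the values of $\psi$ in (1) at $y$ and at all points of layer $j$ lie in the interval
$$[P',P]=\begin{cases}[\,27(1-3\cdot9^c),\ 27\,]&\text{if }c<0,\\ [\,0,\ 81\cdot27^c\,]&\text{if }c\ge0.\end{cases}$$

*One pair.* Let $z$ be in layer $j$. Suppose that $\{y,z\}$, with positions $t_1<t_2$, refutes the point of layer $i$ at position $\theta$. Put
$$F_Q(t)=\ln w(t)+\ln\bigl((t-\theta)^2+Q\bigr),$$
with $\ln0=-\infty$. The slope of $F_P$ is at least $1/2-1/\sqrt P\ge1/4$. By (1),
$$F_{P'}(t_2)<F_P(t_1)\le F_P(t_2)-(t_2-t_1)/4.$$
Therefore
$$t_2-t_1<J(|t_2-\theta|),\qquad\text{where }J(\Delta)=4\ln\frac{\Delta^2+P}{\Delta^2+P'}.$$
The function $J$ is decreasing, with $J(0)=\infty$ if $P'=0$, and $\int_0^\infty J=4\pi(\sqrt P-\sqrt{P'})$.

Let $r(\delta)$ be the length of $\{\Delta\ge0:J(\Delta)>\delta\}$, so that $\int_0^\infty r=\int_0^\infty J$. The positions of layer $i$ have spacing $1/n_i$. Hence a pair with gap $\delta=t_2-t_1$ satisfies
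$$N_i(y,z)\le\phi(\delta):=\mathbf 1\bigl[\delta<\min\{J(0),\kappa\}\bigr]+2n_ir(\delta).$$
The function $\phi$ is nonincreasing.

*Summing over layer $j$.* On each side of $y$, the nearest $z$ contributes at most $\kappa n_i$. The next ones have gaps at least $1/n_j,2/n_j,\dots$, so together they contribute at most $n_j\int_0^\infty\phi$. The total for layer $j$ is thus at most
$$2\kappa n_i+2n_j\Bigl(\min\{J(0),\kappa\}+8\pi n_i(\sqrt P-\sqrt{P'})\Bigr).$$
Here $n_j=8^{-c}n_i$. If $c<0$, then $P'\ge18$, so both $J(0)$ and $\sqrt P-\sqrt{P'}$ are $O(9^c)$. If $c\ge0$, then $\sqrt P=9\cdot27^{c/2}$, and $\sqrt{27}/8<8/9$. In both cases the total is
$$O\bigl(\kappa n_i+(8/9)^{|c|}n_i^2\bigr).$$
Summing over $j$ gives $O(\ell\kappa n_i+n_i^2)=O(n_i^2)$. □

**Proof of Theorem 4.8.** Let $f_i$ be the fraction of layer $i$ refuted by the recorded pairs, and let $\Phi=\sum_i\min\{f_i,1/2\}$. Initially $\Phi=0$. At termination at most one point is unrefuted, so $\Phi=\ell/2$.

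Consider a round that starts with $\Phi<\ell/2$, and let $j$ be the largest index with $f_j<1/2$. Then $|C|\ge\kappa n_j/2$, and only layers $i\le j$ can increase $\Phi$. Each pair of candidates is displayed with probability at most $s^2/|C|^2$. By Lemma 4.7 with $X=C$, the expected increase of $\Phi$ is at most
$$\sum_{i\le j}\frac{s^2}{|C|^2}\cdot\frac{c_0n_i^2|C|}{\kappa n_i}\le\frac{2c_0s^2n_j}{\kappa|C|}\le\frac{4c_0s^2}{\kappa^2}.$$
Summing over the rounds gives
$$\mathbb E[\text{number of rounds}]\ge\frac{\ell\kappa^2}{8c_0s^2}.\tag{2}$$

Put $n'=\min\{n,2^{b/10}\}$, which is at least $b^4$ for large $b$. Choose $\kappa=\lfloor b/2\rfloor$ and $\ell=\lfloor(\log_2n')/12\rfloor$. Then $\ell=\Omega(\log n)$, because $n\le2^{db}$. The number of points is at most $2\kappa n_\ell\le b^3(n')^{1/4}\le n'$.

Multiplying by $(2n_\ell)^327^\ell\le(n')^{7/2}$ makes all coordinates integers. Each coordinate then has constant sign and absolute value at most
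$$2^\kappa\kappa^2(n')^{7/2}\le2^{b/2}(n')^4<2^b.\qquad\square$$

**Proof of Lemma 5.1.** Deleting points other than $y_0$ and $y_j$ keeps a free index $j$ free. So suppose that $1,\dots,k$ are all free, and put $\delta_i=y_{i-1}-y_i$.

The $2^k$ subset sums of the $\delta_i$ are integer points of $[-k2^b,k2^b]^d$, so two of them coincide. Taking the largest index $j$ at which the two subsets differ gives $\delta_j=\sum_{i<j}c_i\delta_i$ with $c_i\in\{-1,0,1\}$. Hence $y_0-y_j=\sum_{i<j}(1+c_i)\delta_i$. All coefficients are nonnegative, so $j$ is not free, a contradiction. □

**Proof of Lemma 5.2.** Let $r=4k+1$. If $|L|<r$, any pair $p\succ x$ works, because it is itself inverted and $\alpha|L|^2\le1$.

Otherwise, choose a uniform $r$-subset $Y\subseteq L$ and a uniform pair $p\succ x$ in $Y$. Say that $Y$ *forces* the pair if every $v$ with $v\cdot x>v\cdot p$ inverts a pair of points of $Y$ lying strictly between $p$ and $x$.

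Write $Y$ as $y_{-2k}\succ\dots\succ y_{2k}$. By Lemma 5.1, at least $k$ indices $j$ are not free in $y_0,y_1,\dots,y_{2k}$, and at least $k$ indices $i$ are not free in $y_0,y_{-1},\dots,y_{-2k}$. For such $i$ and $j$, suppose that $v$ inverts no pair of $Y$ strictly between $y_{-i}$ and $y_j$. Applying the definition of a free index to $v$ and to $-v$ gives $v\cdot y_j\le v\cdot y_0\le v\cdot y_{-i}$. So $Y$ forces at least $k^2\ge\binom r2/10$ pairs.

By averaging, some fixed pair $p\succ x$ is forced with probability at least $1/10$ when the other $r-2$ points of $Y$ are chosen uniformly. Let $v\cdot x>v\cdot p$, and suppose that $v$ inverts $I$ pairs of $L$ strictly between $p$ and $x$. Each of them lies in $Y$ with probability at most $(r/|L|)^2$. Thus $I\ge|L|^2/(10r^2)\ge\alpha|L|^2$. □

**Proof of Theorem 5.4.** Once $|C|<16s$, only $O(1)$ rounds remain, since each round but the last removes at least $s-1$ candidates. So start a phase with $m=|C_0|\ge16s$. Put $a=\lfloor m/(4s)\rfloor$. Then $a\ge4$ and $4sa\le m<5sa$.

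*Containers.* Represent each pair $y\succ z$ of $C_0$ by a positive multiple of $y-z$, choosing the multiples so that the vectors are distinct. The pairs inverted by $v$ are then those in a halfspace. Lemma 5.3 with $\eta=\alpha/(200s^2)$ gives a family $\mathcal E$ of sets of pairs. For each $v$, some member consists of pairs inverted by $v$ and omits at most $\eta m^2$ of them. Put
$$H=\ln(2|\mathcal E|)=O(d\log(ks)),\qquad\tau=1600H/\alpha.$$
Assume the event of Lemma 4.4. Let $C_t$ be the candidate set at the start of round $t$, and suppose that $|C_t|>m/2$ for all $t\le T$. We show that $T=O(\tau\log s)$. The theorem then follows by repeating phases, as in Theorem 4.6.

*One round.* Let $A_t$ consist of the best $a$ points of $C_t$. A point $y\in A_t$ is displayed with probability at least $s/m$. Given this, no better point is displayed with probability at least $1-sa/|C_t|\ge1/2$. So $y$ wins with probability at least $1/(10a)$.

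Given that $y$ wins, the other displayed points form a uniform $(s-1)$-subset of the candidates below $y$. Specify $\nu$ of these candidates, and let $\Lambda\ge\max\{a,\nu\}$. One of them is displayed with probability at least $1-\exp(-\nu/(10a))\ge\nu/(20\Lambda)$. Hence
$$\Pr[\,y\text{ wins round }t\text{ against a specified point}\mid\text{past}\,]\ge\frac{\nu}{200a\Lambda}.\tag{3}$$
These events are disjoint for different $y$.

*Time in the top group.* For each $y$, the rounds $t\le T$ with $y\in A_t$ form an interval. If it is nonempty, let $t_y$ be its first round. Among such points, $y\succ z$ implies $t_y\le t_z$. Let $L_\lambda$ be the set of points whose interval has more than $\lambda$ rounds. Then
$$aT=\sum_{\lambda=0}^{T-1}|L_\lambda|.\tag{4}$$

Suppose that $L=L_\lambda$ has at least $a/2$ points, and take $p\succ x$ from Lemma 5.2. Since $x\in C_{t_x+\lambda}$, (C2) gives a vector $v$ with $v\cdot x>v\cdot p$ that inverts no pair recorded before round $t_x+\lambda$. Let $G\in\mathcal E$ be the member for $v$. By Lemma 4.4,
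$$\sum_{t<t_x+\lambda}\rho_t(G)<H.\tag{5}$$
Since $|L|>m/(10s)$, we have $\eta m^2\le\alpha|L|^2/2$. So $G$ contains at least $\alpha|L|^2/2$ pairs $y\succ z$ of points of $L$ with $z\succeq x$. We apply (3) to these pairs with $\Lambda=2|L|$.

If $\lambda\ge1$, each such pair has $y\in A_t$ and $z\in C_t$ in the $\lambda$ rounds $t_y\le t<t_y+\lambda$. All these rounds are counted in (5). Therefore
$$H>\lambda\cdot\frac{\alpha|L|^2/2}{400a|L|},\qquad\text{so}\qquad|L|\le a\tau/\lambda.$$

If $\lambda=0$, we claim that $|L|\le a\tau$. Suppose not. The pairs with $t_y=t_x$ lie within $A_{t_x}$, so there are at most $a^2\le\alpha|L|^2/4$ of them. Each remaining pair has $y\in A_{t_y}$ and $z\in C_{t_y}$ with $t_y<t_x$. Then (3) and (5) give $H>\alpha|L|/(1600a)$, a contradiction.

Finally, $|L_\lambda|\le m<5sa$ always holds. Substituting these bounds into (4) gives
$$T\le\tau+\frac T2+\sum_{1\le\lambda\le2\tau}\min\{5s,\tau/\lambda\}=\frac T2+O(\tau\log s).\qquad\square$$

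**Proof of Theorem 5.5.** Take the database of Section 4.4 with $\ell=1$ and $\kappa=\lfloor b/2\rfloor$, and drop its last two coordinates. Call the result $X$, so that $|X|=8\kappa^2$. Use the user $(1,0,0)$ and the witnesses $(\theta^2,2\theta,1)$. Equation (1) still holds, with $\psi_0=0$. Hence Lemma 4.7 and (2) still hold, and (2) settles the case $s\le8\ln\kappa$.

For larger $s$, put $\beta=\lfloor s\kappa^2/\ln\kappa\rfloor\ge|X|$. Add a set $B$ of $\beta$ points $w(t)(-1,t,-t^2)$ at the positions $t=\kappa+4+j/\beta$ for $1\le j\le\beta$. At these positions we define $w(t)=2^\kappa(\kappa+5)^2\beta^2t$. The new points get witnesses by the same formula. The user prefers all of $X$ to all of $B$. Two facts limit refutations.

- A pair within $X$ refutes no point of $B$, since $w(t)(t-\theta)^2$ is increasing on $(0,\kappa)$ when $\theta\ge\kappa+4$.
- A pair $y\in X$, $z\in B$ refutes only $z$. Indeed, every other witness $v$ has $-v\cdot y\le2^\kappa(\kappa+5)^2\le-v\cdot z$.

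Let $\Psi$ be the refuted fraction of $X$ plus the refuted fraction of $B$. It must reach $1/2$ before the algorithm stops. While $\Psi<1/2$, we have $\beta/2\le|C|\le2\beta$ and $|C\cap X|\ge4\kappa^2$. The expected increase of $\Psi$ in such a round has three parts.

1. No point of $X$ is displayed with probability at most $\exp(-2s\kappa^2/\beta)\le\kappa^{-2}$. In that case $\Psi$ grows by at most 2.
2. Otherwise the winner is in $X$, and the newly refuted fraction of $B$ is at most $s/\beta=O(\kappa^{-2}\log\kappa)$.
3. By Lemma 4.7, pairs within $X$ refute an expected fraction of $X$ that is at most $(2s/\beta)^2c_0(8\kappa)^2=O(\kappa^{-2}\log^2\kappa)$.

So the expected number of rounds is $\Omega(\kappa^2/\log^2\kappa)$.

In both cases there are at most $sb^2$ points. Multiplying by $(16\kappa\beta)^3$, with $\beta=1$ in the first case, gives integer coordinates. Each has constant sign and absolute value at most $2^\kappa\kappa^{O(1)}s^5$, which is less than $2^b$ for large $b$. □
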